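\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\F{\mathcal F}
\def\bP{\mathbf P}
\def\bD{\mathbf D}
\def\bG{\mathbf G}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\aff}{aff}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Constant trace property in polynomial optimization:\\ the exact hypothesis and the optimal trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
Mai, Lasserre, Magron and Wang showed that a ball constraint $R-\|\x\|_2^2\ge0$ allows one to rewrite the $k$-th moment relaxation of a polynomial optimization problem (POP) as a semidefinite program with constant trace $(R+1)^k$. We make both the hypothesis and the trace optimal. If a bounded number of top degrees may be discarded, a constant trace reformulation exists at all large orders exactly when some relaxation bounds $\|\x\|_2^2$. This covers every Archimedean POP. Nothing has to be discarded exactly when the constraints have no real direction at infinity. In both cases the least possible trace is asymptotic to the largest trace attained at a feasible point, which we compute in closed form. It stays bounded when the feasible set lies in the open unit cube.
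\end{abstract}

{\small\tableofcontents}

\section{Introduction}
Some of the most scalable first-order methods for semidefinite programs (SDPs), such as that of \cite{YTFUC}, require that all feasible matrices have the same trace. This is the \emph{constant trace property} (CTP), and the value of the trace enters the error bounds of these methods. This paper determines which polynomial optimization problems (POPs) lead to such SDPs, and how small the trace can be.

Throughout, the POP is
\begin{equation}\label{eq:pop}
\inf_{\x\in K}f(\x),\qquad K:=\{\x\in\R^n:\ g_i(\x)\ge0,\ i\in[m],\quad h_j(\x)=0,\ j\in[l]\},
\end{equation}
and we assume that $K\ne\emptyset$.

\paragraph{Moment relaxations with constant trace.}
The $k$-th moment relaxation \cite{Las} of \eqref{eq:pop} asks that a block diagonal matrix $\bD_k(\y)$ of pseudo-moments be positive semidefinite (psd). Mai, Lasserre, Magron and Wang \cite[Theorem 3.5]{MLMW} proved that if some $g_i$ equals $R-\|\x\|_2^2$, then there is $\bP_k\succ0$ such that $\bP_k\bD_k(\y)\bP_k$ has constant trace $(R+1)^k$. A noncommutative version appears in \cite{MBM}. The authors of \cite{MLMW} report that their choice of $\bP_k$ behaves badly in computations. They therefore minimize the trace under the normalization $\bP_k\succeq\mathbf I$, restricting to diagonal matrices so as to obtain a linear program (LP) \cite[Section 3.3]{MLMW}.

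\paragraph{Recent progress.}
The closest later work is by Henrion, Ibrahim and Magron \cite{HIM}, who study the same certificates under the name of strict partitions of unity. They prove that one exists at order $k$ if and only if the $k$-th relaxation has a compact feasible set \cite[Proposition 3.2]{HIM}. They note that this fails at every order for a box or a simplex given by linear inequalities. They also find the optimal constant, with the normalization imposed on the moment block, for two systems of constraints. It is $k+1$ for the unit ball and $\binom{n+k}{n}$ for the box given by $1-x_j^2\ge0$ \cite[Proposition 3.9]{HIM}. To our knowledge, the growth of the optimal trace has not been determined for general constraints, even when a ball is among them.

\paragraph{Contribution.}
We strengthen the theorem of \cite{MLMW} in three steps.
\begin{enumerate}
\item In Section \ref{sec:crit} we show that CTP depends only on the top-degree forms of the constraints. It holds at all large orders if and only if there is no direction at infinity.
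\item In Section \ref{sec:trace} we prove our main result. For \emph{every} POP with CTP, the least constant trace satisfies
\[
a_k^\star\ \sim\ \frac{\gamma}{(\nu-1)!}\,k^{\nu-1}r^{2k}\qquad(k\to\infty).
\]
Here $r$ is the largest modulus of a coordinate of $(1,\x)$ over $\x\in K$, $\nu$ is the largest number of coordinates that reach it simultaneously, and $\gamma$ is explicit. With a ball constraint one has $r^2\le\max\{1,R\}$, so the gain over $(R+1)^k$ is always exponential.
\item In Section \ref{sec:general} we let $\bP_k$ be singular. A reformulation with the same optimal value, no larger blocks and asymptotically optimal trace then exists for every Archimedean POP. We give the necessary and sufficient condition.
\end{enumerate}
The difficulty in item 2 is that the trace involves pseudo-moments of the full degree $2k$, whereas convergence theorems for the hierarchy concern a fixed degree. We bound high moments by a product of relaxation errors, one for each order. The product converges thanks to the recent rate of \cite{TB}. A limit taken in charts of projective space then gives the exact constant.

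\section{Notation and preliminary results}
Let $\R[\x]_d$ denote the polynomials of degree at most $d$, and $\Sigma[\x]_d$ the sums of squares (SOS) of degree at most $2d$. Both are $\{0\}$ if $d<0$, so that constraints of too high a degree are ignored at low orders. Let $\mathbf v_d$ be the vector of monomials of degree at most $d$. Put $g_0:=1$, $d_i:=\lceil\deg(g_i)/2\rceil$ and $d_j':=\lceil\deg(h_j)/2\rceil$. We write $a_k\sim b_k$ if $a_k/b_k\to1$.

\paragraph{Quadratic module and ideal.}
Let
\[
Q_k:=\sum_{i=0}^m g_i\,\Sigma[\x]_{k-d_i},\qquad I_k:=\sum_{j=1}^l h_j\,\R[\x]_{2(k-d_j')}.
\]
The constraints are \emph{Archimedean} if $R-\|\x\|_2^2\in Q_k+I_k$ for some $R$ and $k$. Let $\mathcal S_k$ be the space of symmetric matrices $\bG=\diag(\bG_0,\dots,\bG_m)$ with $\bG_i$ indexed by $\mathbf v_{k-d_i}$, and let $\mathcal S_k^+$ be its psd cone. Set
\[
q_{\bG}:=\sum_{i=0}^m g_i\,\mathbf v_{k-d_i}^\top\bG_i\mathbf v_{k-d_i},\qquad Q_k^\circ:=\{q_\bG:\bG\succ0\}.
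\]

\paragraph{The Moment-SOS hierarchy.}
We identify $\y=(y_\alpha)_{|\alpha|\le2k}$ with the functional $L_\y$ on $\R[\x]_{2k}$ given by $L_\y(\x^\alpha)=y_\alpha$. Define $\bD_k(\y)\in\mathcal S_k$ by $\langle\bG,\bD_k(\y)\rangle=L_\y(q_\bG)$. Its blocks are the moment matrix $\mathbf M_k(\y)$ and the localizing matrices. Put
\[
\mathcal L_k:=\{\y:\ y_{\mathbf 0}=1,\ L_\y(I_k)=\{0\}\},\qquad \F_k:=\{\y\in\mathcal L_k:\ \bD_k(\y)\succeq0\}.
\]
The set $\F_k$ contains the evaluations at points of $K$. The moment and SOS bounds are
\[
\tau_k(f):=\inf_{L\in\F_k}L(f),\qquad \rho_k(f):=\sup\{\xi:\ f-\xi\in Q_k+I_k\}.
\]

\paragraph{Directions at infinity.}
Let $\hat g_i$ and $\hat h_j$ be the homogeneous parts of $g_i$ and $h_j$ of degrees $2d_i$ and $2d'_j$. They vanish for constraints of odd degree. A \emph{direction at infinity} is a vector $\mathbf w\in\R^n\setminus\{\mathbf 0\}$ with $\hat g_i(\mathbf w)\ge0$ and $\hat h_j(\mathbf w)=0$ for all $i,j$. Let $\hat Q_k$ be the cone of forms $\sum_{i=0}^m\sigma_i\hat g_i+\sum_j\psi_j\hat h_j$, where $\sigma_i$ is an SOS form of degree $2(k-d_i)$ and $\psi_j$ is a form of degree $2(k-d'_j)$.

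\paragraph{Three known results.}
Equations are covered in the first two statements by treating $\pm h_j$ as inequalities.

\begin{theorem}[Putinar \cite{Put}; see also \cite{Mar}]\label{th:put}
For Archimedean constraints, every polynomial that is positive on their solution set lies in $Q_k+I_k$ for large $k$. This includes the case of an empty solution set.
\end{theorem}

In particular, $\sup_{L\in\F_k}L(f)\to\max_Kf$ for every $f$.

\begin{theorem}[{\cite[Theorem 2.2]{TB}}]\label{th:rate}
Assume that the constraints are Archimedean, $K\neq\emptyset$ and $f\ge0$ on $K$. Then there is $C>0$ such that $f+C(\log k)^4/k^2\in Q_k+I_k$ for all large $k$.
\end{theorem}

The proof in \cite{TB} is a Lean formalization; see also \cite{ZG} on sharp degree bounds. We use only the summability of the errors, and only for the size of the trace.

\begin{theorem}[Berg, Christensen and Ressel \cite{BCR}]\label{th:bcr}
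A linear functional on $\R[z_1,\dots,z_n]$ that is nonnegative on squares and bounded on the set of monomials is integration against a finite positive measure on $[-1,1]^n$.
\end{theorem}

\paragraph{Reweighting.}
Multiplying a pseudo-moment functional by an SOS is a standard device; see, e.g., \cite{BKS}.

\begin{lemma}\label{lem:rew}
Let $t\le k$ and $q\in\R[\x]_{2t}$, and assume that $L'(q)\le b$ for all $L'\in\F_t$. Let $L$ be a functional on $\R[\x]_{2k}$ that is nonnegative on $Q_k+I_k$. Then $L(\sigma q)\le b\,L(\sigma)$ for all $\sigma\in\Sigma[\x]_{k-t}$.
\end{lemma}
\begin{proof}
Take $L_0\in\F_t$ and $\varepsilon>0$. The functional $(L(\sigma\,\cdot)+\varepsilon L_0)/(L(\sigma)+\varepsilon)$ belongs to $\F_t$. Apply it to $q$ and let $\varepsilon\to0$.
\end{proof}

\section{Optimal CTP for dense POPs}

\subsection{CTP and its least trace}
We use \cite[Definition 3.1]{MLMW} one order at a time, with the normalization of the LP in that paper.

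\begin{definition}\label{def:ctp}
POP \eqref{eq:pop} has \emph{CTP at order $k$} if there are $a>0$ and a positive definite $\bP\in\mathcal S_k$ such that $\trace(\bP\bD_k(\y)\bP)=a$ for all $\y\in\mathcal L_k$. The \emph{least trace} $a_k^\star$ is the infimum of $a$ over such pairs with $\bP\succeq\mathbf I$.
\end{definition}

If $\y$ is the evaluation at a point $\x$, the trace of $\bD_k(\y)$ is
\begin{equation}\label{eq:Phi}
\Phi_k(\x):=\sum_{i=0}^m g_i(\x)\sum_{|\alpha|\le k-d_i}\x^{2\alpha}.
\end{equation}
Hence $a_k^\star\ge\phi_k:=\sup_K\Phi_k\ge1$.

\subsection{A necessary and sufficient condition for CTP}\label{sec:crit}

\begin{theorem}\label{th:crit}
For $k\ge1$ the following are equivalent:
\begin{enumerate}[(a)]
\item POP \eqref{eq:pop} has CTP at order $k$;
\item $1\in Q_k^\circ+I_k$;
\item $\F_k$ is bounded;
\item $-\|\x\|_2^{2k}\in\hat Q_k$.
\end{enumerate}
If they hold at one order, they hold at all higher orders and the constraints are Archimedean. Such an order exists if and only if there is no direction at infinity.
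\end{theorem}

The proof is in Appendix \ref{app:crit}. A ball constraint gives (d) for every $k$, which recovers \cite[Theorem 3.5]{MLMW}. The implication (b)$\Rightarrow$(a) is in \cite[Theorem 3.3]{MLMW}, where the converse is shown for $l=0$ and $K$ with nonempty interior. The equivalence of (b) and (c) is essentially \cite[Proposition 3.2]{HIM}. Conditions on top-degree forms are a classical way to obtain Archimedeanity \cite{Put,JP}. What we add is that they characterize CTP.

\subsection{The least constant trace}\label{sec:trace}
Assume that $K$ is compact, and set $x_0:=1$. Define
\[
r:=\max_{\x\in K}\max_{0\le j\le n}|x_j|,\qquad T(\x):=\{j\in\{0,\dots,n\}:|x_j|=r\},\qquad \nu:=\max_{\x\in K}|T(\x)|,
\]
and
\begin{equation}\label{eq:gamma}
\gamma:=\max_{\x\in K,\ |T(\x)|=\nu}\ \Big(\sum_{i=0}^m\frac{g_i(\x)}{r^{2d_i}}\Big)\prod_{j\notin T(\x)}\Big(1-\frac{x_j^2}{r^2}\Big)^{-1}.
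\end{equation}
The product includes $j=0$ when $r>1$. The maximum exists because, for $|T|=\nu$, the set $\{\x\in K:T(\x)=T\}$ is compact by maximality of $\nu$.

\begin{proposition}\label{prop:key}
If there is no direction at infinity, then
\[
\sup_{L\in\F_k}L(\Phi_k)\ \sim\ \phi_k\ \sim\ \frac{\gamma}{(\nu-1)!}\,k^{\nu-1}r^{2k}.
\]
The same holds if some indices $i\ge1$ are left out of the sums in \eqref{eq:Phi} and \eqref{eq:gamma}, with $K$ and $\F_k$ unchanged.
\end{proposition}

This is the core of the paper, and it is proved in Appendix \ref{app:key}.

\begin{theorem}\label{th:main}
If POP \eqref{eq:pop} has CTP at some order, in particular if it has a ball constraint, then
\[
a_k^\star\ \sim\ \phi_k\ \sim\ \frac{\gamma}{(\nu-1)!}\,k^{\nu-1}r^{2k}\qquad(k\to\infty).
\]
\end{theorem}
\begin{proof}
By Theorem \ref{th:crit} there is no direction at infinity. Moreover, for large $k$, the number $b_k:=\sup_{L\in\F_k}L(\Phi_k)$ is finite and $1$ is an interior point of the cone $Q_k+I_k\subseteq\R[\x]_{2k}$. By Lemma \ref{lem:rew} with $t=k$ and $\sigma=1$, and by the bipolar theorem, $b_k-\Phi_k$ lies in the closure of this cone. Hence for each $a>b_k$ there is $\bG\in\mathcal S_k^+$ with $a-\Phi_k\in q_\bG+I_k$.

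Since $\Phi_k=q_{\mathbf I}$, the matrix $\bP:=(\mathbf I+\bG)^{1/2}\succeq\mathbf I$ yields the constant trace $a$. Thus $\phi_k\le a_k^\star\le b_k$, and Proposition \ref{prop:key} applies.
\end{proof}

Leaving out all indices $i\ge1$ gives, by the same argument, the asymptotics of the constant studied in \cite[Proposition 3.9]{HIM} for every system that has a strict partition of unity.

\begin{remark}
The relation $a_k^\star\sim\phi_k$ is not a formal consequence of convergence of the hierarchy: it fails in the tensor Chebyshev basis. Take the constraints of \cite[Theorem 2.4]{TB}, which include a ball, so that $\rho_k=\tau_k$ \cite{JH}. Replace $x_3$ by $1-x_3$. Then $K\subseteq[0,1]^3$, while by that theorem some $L\in\F_k$ has $s:=L(x_3)\ge1+c_1(\log k)^4/k^2$ with $c_1>0$. The Chebyshev polynomial $\mathsf T_{2k}=2\mathsf T_k^2-1$ lies above its tangent at $s$ on all of $\R$, so the difference is SOS. Therefore
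\[
2L(\mathsf T_k(x_3)^2)\ge\mathsf T_{2k}(s)\ge e^{c_2(\log k)^2}
\]
for some $c_2>0$ and large $k$. In that basis the least trace is thus superpolynomial, although the trace at points of $K$ is $O(k^3)$.
\end{remark}

\subsection{POPs with directions at infinity}\label{sec:general}
When there is a direction at infinity, Theorem \ref{th:crit} rules out an invertible $\bP$. We therefore drop the normalization on the top $c$ degrees. Let $\mathbf E_{k,c}\in\mathcal S_k$ be the diagonal $0/1$ matrix that selects, in block $i$, the monomials of degree at most $k-c-d_i$. Then $q_{\mathbf E_{k,c}}=\Phi_{k-c}$.

\begin{definition}\label{def:ref}
A \emph{CTP reformulation} of order $k$, \emph{defect} $c<k$ and trace $a$ consists of an affine space $\mathcal A$ with $\F_k\subseteq\mathcal A\subseteq\mathcal L_k$ and a matrix $\bP\in\mathcal S_k^+$ such that:
\begin{enumerate}[(i)]
\item $\bP^2\succeq\mathbf E_{k,c}$;
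\item $\trace(\bP\bD_k(\y)\bP)=a$ for all $\y\in\mathcal A$;
\item for every $f\in\R[\x]_{2(k-c)}$ there is $\mathbf C\in\mathcal S_k$ with $L_\y(f)=\langle\mathbf C,\bP\bD_k(\y)\bP\rangle$ on $\mathcal A$ and
\begin{equation}\label{eq:sdp}
\tau_k(f)=\min\{\langle\mathbf C,\mathbf X\rangle:\ \mathbf X\succeq0,\ \mathbf X\in\bP\bD_k(\mathcal A)\bP\}.
\end{equation}
\end{enumerate}
\end{definition}

Problem \eqref{eq:sdp} is a standard SDP with CTP, and its value is that of the original relaxation of order $k$. Definition \ref{def:ctp}, with $\bP\succeq\mathbf I$, is the case $c=0$ and $\mathcal A=\mathcal L_k$. As before, (i) and (ii) force $a\ge\phi_{k-c}$.

\begin{lemma}\label{lem:face}
Let $c<k$ and assume that $b:=\sup_{L\in\F_k}L(\Phi_{k-c})$ is finite. Then for every $a>b$ there is a CTP reformulation of order $k$, defect $c$ and trace $a$, with $\mathcal A=\aff\F_k$.
\end{lemma}

The proof, in Appendix \ref{app:face}, applies facial reduction \cite{BW} on both the moment and the SOS side.

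\begin{theorem}\label{th:general}
The following are equivalent, and they hold for every Archimedean POP:
\begin{enumerate}[(a)]
\item $\tau_t(-\|\x\|_2^2)>-\infty$ for some $t\ge1$;
\item $K$ is compact and $\tau_k(f)\to\min_Kf$ for every polynomial $f$;
\item for some $c$, CTP reformulations of defect $c$ exist at all large orders.
\end{enumerate}
Under (a), they exist with $c=t-1$ at every order $k\ge t$, with traces
\[
a_k\ \sim\ \phi_{k-c}\ \sim\ \frac{\gamma}{(\nu-1)!}\,k^{\nu-1}r^{2(k-c)}.
\]
These traces are optimal up to a factor $1+o(1)$.
\end{theorem}
\begin{proof}
Each of (b), (c) and Archimedeanity clearly implies (a).

Assume (a). Choose $R>-\tau_t(-\|\x\|_2^2)$ and put $c:=t-1$. Adding the constraint $R-\|\x\|_2^2\ge0$ does not change $K$. Let $\F'_s$ be the feasible sets of the relaxations of the enlarged system. They are bounded for $s\ge1$ by Theorem \ref{th:crit}.

Let $k\ge t$ and $L\in\F_k$. Lemma \ref{lem:rew} gives $L(\sigma(R-\|\x\|_2^2))\ge0$ for all $\sigma\in\Sigma[\x]_{k-c-1}$. So the restriction of $L$ to $\R[\x]_{2(k-c)}$ lies in $\F'_{k-c}$. Together with Theorem \ref{th:put}, this proves (b). It also gives
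\[
\phi_{k-c}\ \le\ b_k:=\sup_{L\in\F_k}L(\Phi_{k-c})\ \le\ \sup_{L\in\F'_{k-c}}L(\Phi_{k-c})\ <\ \infty.
\]
Apply Proposition \ref{prop:key} to the enlarged system, leaving the ball out of the sums. It shows that $b_k\sim\phi_{k-c}$ and gives the stated equivalent. Lemma \ref{lem:face} with $a_k:=b_k+1/k$ completes the proof.
\end{proof}

The ball is used only in the proof and is not added to the relaxation. If $l=0$ and $K$ has nonempty interior, then $\aff\F_k=\mathcal L_k$, so no linear equation is added either. In general the equations defining $\aff\F_k$ cannot be dispensed with, as the next result shows.

\begin{proposition}\label{prop:gap}
Let $f=x_1$, $g_1=x_1^3(1+x_2)$, $g_2=1-x_1$ and $h_1=x_2^2$. This POP is Archimedean, and $\rho_k(f)<\tau_k(f)$ for infinitely many $k$. At these orders no CTP reformulation has $\mathcal A=\mathcal L_k$.
\end{proposition}

See Appendix \ref{app:gap} for the proof. Thus strong duality, which holds with a ball constraint \cite{JH,MLMW}, does not extend to Archimedean POPs even at large orders. The example combines a degenerate cubic constraint in the manner of Stengle \cite{Ste} with a squared constraint, which Schweighofer \cite{Sch} used to produce a gap at a low order.

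\subsection{Special classes of POPs}

\begin{example}
Theorem \ref{th:main} gives the following values.
\begin{center}\small
\begin{tabular}{|l|c|c|c|}
\hline
Constraints & $r^2$ & $\nu$ & $a_k^\star\sim$\\ \hline
$1-\|\x\|_2^2$ & $1$ & $2$ & $k$\\
$1-x_j^2$, $j\in[n]$ & $1$ & $n+1$ & $k^n/n!$\\
$R-\|\x\|_2^2$ with $R>1$ & $R$ & $1$ & $R^{k+1}/(R-1)$\\
$1-\|\x\|_2^2$ and $x_1$ & $1$ & $2$ & $2k$\\
any system with a ball and $K\subset(-1,1)^n$ & $1$ & $1$ & $\gamma$\\ \hline
\end{tabular}
\end{center}
The first two rows agree with \cite{HIM}. In the fourth, the LP of \cite{MLMW} is infeasible at every order, because diagonal Gram matrices cannot cancel the terms that are odd in $x_1$. In the last, the least trace converges however large the ball is.
\end{example}

\begin{example}
Suppose that the linear inequalities among the constraints define a polytope. By Farkas' lemma, $M\pm x_j$ is a nonnegative combination of $1$ and these inequalities for some $M>0$. The identity
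\[
2M(M^2-x_j^2)=(M+x_j)^2(M-x_j)+(M-x_j)^2(M+x_j)
\]
then shows that Theorem \ref{th:general} applies with defect $1$. For the simplex $x_j\ge0$, $1-\sum_jx_j\ge0$, which never has CTP in the sense of Definition \ref{def:ctp}, we obtain $a_k\sim2k$.
\end{example}

\begin{corollary}
Fix positive even degrees for all constraints. For almost every choice of the top-degree forms, and all lower-degree terms with $K\ne\emptyset$, POP \eqref{eq:pop} has CTP at all large orders if and only if $K$ is bounded.
\end{corollary}
\begin{proof}
Necessity follows from Theorem \ref{th:crit}. By parametric transversality, for almost every choice of forms, those that vanish at any given $\mathbf w\ne\mathbf 0$ have linearly independent gradients there.

Suppose that $\mathbf w$ is a direction at infinity. The polynomials $s^{2d_i}g_i(\x/s)$ and $s^{2d'_j}h_j(\x/s)$ reduce to $\hat g_i$ and $\hat h_j$ at $s=0$. The implicit function theorem gives a curve $\mathbf w(s)\to\mathbf w$ along which those vanishing at $(0,\mathbf w)$ remain zero. The others remain positive. So $\mathbf w(s)/s\in K$ for small $s\neq0$, and $K$ is unbounded.
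\end{proof}

\section{Optimal CTP for POPs with correlative sparsity}
Suppose that the constraints are partitioned among cliques of variables, as in \cite[Section 4]{MLMW}. The sparse notion of CTP \cite[Definition 4.1]{MLMW} asks that the constraints of each clique satisfy Definition \ref{def:ctp} in the variables of that clique. Each of these subsystems is feasible, since $K\neq\emptyset$. Applying Theorems \ref{th:crit} and \ref{th:main} to them sharpens \cite[Theorem 4.2]{MLMW}, which assumes one ball per clique.

\begin{corollary}
A POP with correlative sparsity has CTP at all large orders if and only if no clique subsystem has a direction at infinity. The least trace of each clique is then given by Theorem \ref{th:main}, with $r$, $\nu$ and $\gamma$ computed from its subsystem.
\end{corollary}

\section{Conclusion}
Constant trace reformulations exist whenever the moment hierarchy converges for all objectives on a compact set, and their least trace is asymptotically the one forced by the feasible points. These results are theoretical. The near-optimal matrices $\bP$ depend only on the constraints and the order, but they come from SDPs as large as the relaxation. It would be useful to find cheaper constructions, and to make the $o(1)$ term in Theorem \ref{th:main} explicit.

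\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:crit}}\label{app:crit}
Let $\mathcal Z:=\{\z:z_{\mathbf 0}=0,\ L_\z(I_k)=\{0\}\}$. The nonempty closed convex set $\F_k$ is bounded if and only if its recession cone $\{\z\in\mathcal Z:\bD_k(\z)\succeq0\}$ is $\{\mathbf 0\}$.

(b)$\Rightarrow$(a). If $1\in q_\bG+I_k$ with $\bG\succ0$, take $\bP=\bG^{1/2}$ and $a=1$.

(a)$\Rightarrow$(c). Psd matrices of a given trace form a bounded set, and the linear map $\y\mapsto\bP\bD_k(\y)\bP$ is injective.

(c)$\Rightarrow$(b). The subspace $\bD_k(\mathcal Z)$ meets $\mathcal S_k^+$ only at $\mathbf 0$. By separation, it is orthogonal to some $\bG\succ0$. Then $\mathcal Z$ annihilates $q_\bG$, so $q_\bG\in a+I_k$ for some $a\in\R$. Evaluation at a point of $K$ gives $a>0$, and we divide by $a$.

(b)$\Rightarrow$(d). Take the parts of degree $2k$ in (b). This gives $0=\sum_i\sigma_i\hat g_i+\sum_j\psi_j\hat h_j$, where the $\sigma_i$ are SOS forms and $\sigma_0$ has a positive definite Gram matrix in the monomials of degree $k$. So $\sigma_0-\varepsilon\|\x\|_2^{2k}$ is SOS for some $\varepsilon>0$, and (d) follows.

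(d)$\Rightarrow$(c). Let $\z\in\mathcal Z$ with $\bD_k(\z)\succeq0$. Suppose that $z_{2\alpha}=0$ for all $|\alpha|\le s$, which is true for $s=0$. The corresponding rows of $\mathbf M_k(\z)$ vanish, so $z_\beta=0$ for $|\beta|\le s+k$. If $s\le k-2$, this gives the same hypothesis for $s+1$. By induction, $z_\beta=0$ for all $|\beta|\le2k-1$.

Thus $L_\z$ depends only on parts of degree $2k$, and it is nonnegative on $\hat Q_k$. By (d), $L_\z(\|\x\|_2^{2k})\le0$. So the remaining diagonal entries of $\mathbf M_k(\z)$ vanish, and $\z=\mathbf 0$.

Multiplication by $\|\x\|_2^2$ carries (d) from $k$ to $k+1$. Condition (b) gives $1-\varepsilon\|\x\|_2^2\in Q_k+I_k$ for small $\varepsilon>0$, hence Archimedeanity. Evaluation shows that (d) excludes directions at infinity.

Conversely, assume that there is no direction at infinity. The system $\hat g_i\ge0$, $\hat h_j=0$, $\|\x\|_2^2=1$ is Archimedean and has no solution. By Theorem \ref{th:put},
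\[
-1=\sum_{i=0}^m\sigma_i\hat g_i+\sum_j\psi_j\hat h_j
\]
on the unit sphere, with $\sigma_i$ SOS. Average this identity over $\x\mapsto\pm\x$. Then each $\psi_j$ is even, and each $\sigma_i$ is a sum of squares of even or odd polynomials. On the sphere, an even or odd polynomial agrees with a form of the same parity. After multiplying by powers of $\|\x\|_2^2$, all terms become forms of a common degree $2k$. The resulting identity extends from the sphere to $\R^n$ and is (d). \qed

\subsection{Proof of Proposition \ref{prop:key}}\label{app:key}
By Theorem \ref{th:crit}, the constraints are Archimedean and $\F_k$ is compact for large $k$. Sums over $i$ below run over the retained indices.

Put $u_j:=x_j^2/r^2$ for $0\le j\le n$, so that $u_0=r^{-2}$ and $0\le u_j\le1$ on $K$. In this proof multi-indices lie in $\N^{n+1}$, with unit vectors $\mathbf e_0,\dots,\mathbf e_n$. Note that $u^\alpha\in\Sigma[\x]_{|\alpha|}$. For $T\subseteq\{0,\dots,n\}$, let $\N^T$ be the set of multi-indices supported on $T$, and let $\pi_T:=\prod_{j\in T}u_j$. With $\bar g_i:=g_i/r^{2d_i}$ we have
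\begin{equation}\label{eq:hom}
r^{-2k}\Phi_k=\sum_i\ \sum_{|\alpha|=k-d_i}\bar g_i\,u^\alpha .
\end{equation}
Let $N_k:=\binom{k+\nu-1}{\nu-1}\sim k^{\nu-1}/(\nu-1)!$.

\paragraph{Step 1: the lower bound.}
Let $\x$ attain the maximum in \eqref{eq:gamma}, and put $T=T(\x)$. At this point,
\[
\frac1{N_k}\sum_{|\alpha|=k-d_i}u^\alpha=\sum_{\lambda\in\N^{T^c},\ |\lambda|\le k-d_i}\frac{N_{k-d_i-|\lambda|}}{N_k}\,u^\lambda\ \longrightarrow\ \prod_{j\notin T}(1-u_j)^{-1}
\]
by dominated convergence. So $\liminf\phi_k/(r^{2k}N_k)\ge\gamma$. Since $\phi_k\le\sup_{\F_k}L(\Phi_k)$, it remains to prove that
\begin{equation}\label{eq:goal}
\limsup_{k\to\infty}\frac{L_k(\Phi_k)}{r^{2k}N_k}\le\gamma\qquad\text{for every sequence }L_k\in\F_k.
\end{equation}

\paragraph{Step 2: uniform bounds up to the top degree.}
By compactness there is $\theta\in(0,1)$ such that, at each point of $K$, at most $\nu$ of the numbers $u_0,\dots,u_n$ are $\ge\theta$. In particular $\pi_T<\theta$ on $K$ whenever $|T|=\nu+1$.

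By Theorems \ref{th:put}, \ref{th:rate} and \ref{th:crit}, there are an integer $t_0\ge\max\{n+1,d_1,\dots,d_m\}$, a constant $B>0$ and a summable sequence $\varepsilon_t\ge0$ such that
\begin{align}
L(u_j)&\le1+\varepsilon_t&&\text{for }t\ge t_0,\ L\in\F_t,\ 0\le j\le n,\label{eq:b1}\\
L(\pi_T)&\le\theta&&\text{for }L\in\F_{t_0},\ |T|=\nu+1,\label{eq:b2}\\
L(\bar g_iu^\beta)&\le B&&\text{for }L\in\F_{t_0},\ |\beta|\le t_0-d_i.\label{eq:b3}
\end{align}
For $s\ge t_0$ put $\Pi_s:=\prod_{t>s}(1+\varepsilon_t)$. This is finite and tends to $1$ as $s\to\infty$.

Let $k\ge t_0$ and $L\in\F_k$. By Lemma \ref{lem:rew} and \eqref{eq:b1},
\[
L(u^\alpha u_j)\le(1+\varepsilon_{k-|\alpha|})L(u^\alpha)\qquad\text{if }|\alpha|\le k-t_0.
\]
Adding one factor at a time uses each $\varepsilon_t$ at most once. Hence
\begin{equation}\label{eq:peel}
L(u^\beta)\le\Pi_s\,L(u^\alpha)\qquad\text{if }\alpha\le\beta\text{ entrywise},\ |\beta|\le k-s,\ s\ge t_0.
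\end{equation}

Let $\omega(\alpha)$ be the sum of the entries of $\alpha$ other than the $\nu$ largest. We claim that there is $C$, independent of $k$ and $L$, such that
\begin{equation}\label{eq:decay}
0\le L(\bar g_iu^\alpha)\le C\,\theta^{\omega(\alpha)/n}\qquad\text{if }|\alpha|\le k-d_i.
\end{equation}
Write $\alpha=\alpha'+\beta$ with $|\beta|=\min\{|\alpha|,t_0-d_i\}$, so that $|\alpha'|\le k-t_0$. Lemma \ref{lem:rew} and \eqref{eq:b3} give $L(\bar g_iu^\alpha)\le B\,L(u^{\alpha'})$.

If $\nu=n+1$, then $\omega(\alpha)=0$ and \eqref{eq:peel} proves the claim. Otherwise, let $T$ index the $\nu+1$ largest entries of $\alpha'$, and let $b$ be the smallest of these entries. Then $b\ge\omega(\alpha)/n-t_0$. By \eqref{eq:peel}, and then $b$ applications of Lemma \ref{lem:rew} with \eqref{eq:b2},
\[
L(u^{\alpha'})\le\Pi_{t_0}L(\pi_T^b)\le\Pi_{t_0}\theta^b.
\]
So \eqref{eq:decay} holds with $C=B\,\Pi_{t_0}\theta^{-t_0}$.

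\paragraph{Step 3: reduction to finitely many terms.}
Fix $M\in\N$. For each $i$ and $e$, at most $2^{n+1}(e+1)^nN_k$ multi-indices in \eqref{eq:hom} have $\omega(\alpha)=e$. By \eqref{eq:decay}, the terms with $\omega(\alpha)>M$ contribute at most $\delta_MN_k$ to $r^{-2k}L_k(\Phi_k)$, where $\delta_M$ is independent of $k$ and tends to $0$ as $M\to\infty$.

From now on $T$ ranges over the subsets of $\{0,\dots,n\}$ of size $\nu$. For each $T$ fix an index $p=p(T)\in T$. Every remaining term of \eqref{eq:hom} can be written as
\[
u^\beta\cdot\bar g_i\,u^\lambda u_p^{-d_i-|\lambda|},\qquad\beta\in\N^T,\ |\beta|=k,\quad\lambda\in\N^{T^c},\ |\lambda|\le M,
\]
for some $T$. Call $\beta$ \emph{typical} if $\beta_j\ge\sqrt k$ for all $j\in T$. There are $N_k$ choices of $\beta$ for each $T$, and only $o(N_k)$ of them are not typical. By \eqref{eq:decay}, the terms with non-typical $\beta$ contribute $o(N_k)$.

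Define
\[
W_T:=\sum_i\ \sum_{\lambda\in\N^{T^c},\ |\lambda|\le M}\bar g_i\,u^\lambda u_p^{-d_i-|\lambda|}.
\]
For typical $\beta$ and large $k$, the product $u^\beta W_T$ is a sum of terms of \eqref{eq:hom}, each of which has a nonnegative value under $L_k$. Let $\beta(k,T)$ be a typical index maximizing $L_k(u^\beta W_T)$. Then
\begin{equation}\label{eq:red}
\frac{L_k(\Phi_k)}{r^{2k}N_k}\le\sum_TL_k\big(u^{\beta(k,T)}W_T\big)+\delta_M+o(1).
\end{equation}

\paragraph{Step 4: limit measures.}
Pass to a subsequence that realizes the upper limit in \eqref{eq:goal}. Fix $T$, write $\beta=\beta(k,T)$, and use the coordinates $z_j:=x_j/x_p$ for $0\le j\le n$. Thus $z_p=1$, and $\R[\z]$ denotes the polynomial ring in the other $n$ coordinates.

Since $\beta_p\to\infty$, for each $F\in\R[\z]$ and all large $k$ the function $u^\beta F$ is a polynomial in $\x$ of degree at most $2k$, and $u^\beta F^2\in\Sigma[\x]_k$. Moreover $u^\beta\z^{2\lambda}=u^{\beta+\lambda-|\lambda|\mathbf e_p}$. So \eqref{eq:decay} and the Cauchy--Schwarz inequality give $|L_k(u^\beta\z^\lambda)|\le C$ for each $\lambda$ and all large $k$. By a diagonal extraction and Theorem \ref{th:bcr}, there is a measure $\mu_T$ on $[-1,1]^n$ with
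\begin{equation}\label{eq:lim}
\lim_kL_k(u^\beta F)=\int F\,d\mu_T\qquad\text{for all }F\in\R[\z].
\end{equation}
We use one subsequence for all $T$.

For every constraint, retained or not, $\tilde g_i:=g_i/x_p^{2d_i}$ and $\tilde h_j:=h_j/x_p^{2d'_j}$ belong to $\R[\z]$. They are the homogenizations of $g_i$ and $h_j$ in degrees $2d_i$ and $2d_j'$. For large $k$ we have $u^\beta\tilde g_iF^2\in Q_k$ and $u^\beta\tilde h_jF\in I_k$. By \eqref{eq:lim} and the Weierstrass theorem, $\tilde g_i\ge0$ and $\tilde h_j=0$ on the support of $\mu_T$.

A point of the support with $z_0=0$ would therefore give a direction at infinity $(z_1,\dots,z_n)$, which is nonzero because $z_p=1$. Hence $z_0\ne0$ on the support, and $(z_1,\dots,z_n)/z_0\in K$. We may thus regard $\mu_T$ as a measure on $\{\x\in K:x_p\ne0\}$.

\paragraph{Step 5: $T(\x)=T$ holds $\mu_T$-almost everywhere.}
We have $u_p^{-1}=r^2z_0^2\in\R[\z]$. So for every $s\in\N$, by \eqref{eq:decay},
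\begin{equation}\label{eq:neg}
\int u_p^{-s}\,d\mu_T=\lim_kL_k(u^{\beta-s\mathbf e_p})\le C.
\end{equation}
As $u_p\le1$ on $K$, it follows that $u_p=1$ almost everywhere.

Let $j\in T\setminus\{p\}$ and $S:=\lfloor\sqrt k\rfloor$. Put $A_s:=L_k(u^{\beta+s(\mathbf e_j-\mathbf e_p)})$ for $-S\le s\le1$. These numbers lie in $[0,C]$. They form a convex sequence, since
\[
A_{s+1}-2A_s+A_{s-1}=L_k\big(u^{\beta+(s-1)\mathbf e_j-(s+1)\mathbf e_p}(u_j-u_p)^2\big)\ge0\qquad(-S<s\le0).
\]
Hence $A_0-A_1\le(A_{-S}-A_0)/S\le C/S$. In the limit, $\int(1-u_j/u_p)\,d\mu_T\le0$, so $u_j=1$ almost everywhere. Thus $T\subseteq T(\x)$ almost everywhere, and equality holds by maximality of $\nu$.

\paragraph{Step 6: the total mass is at most one.}
Let $s\ge t_0$. For large $k$, all entries of $\beta-s\mathbf e_p$ on $T$ are at least $s$. By Step 5, \eqref{eq:neg} and \eqref{eq:peel},
\[
\mu_T(K)=\lim_kL_k(u^{\beta-s\mathbf e_p})\le\Pi_s\liminf_kL_k(\pi_T^s).
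\]
Sum over $T$ and apply Theorem \ref{th:put} to the fixed polynomial $\sum_T\pi_T^s$. At each point of $K$, at most one $T$ has $\pi_T\ge\theta$. Therefore
\[
\sum_T\mu_T(K)\le\Pi_s\max_K\sum_T\pi_T^s\le\Pi_s\,(1+2^{n+1}\theta^s).
\]
Letting $s\to\infty$ gives $\sum_T\mu_T(K)\le1$.

\paragraph{Step 7: conclusion.}
The function $W_T$ lies in $\R[\z]$, since its terms are $\tilde g_i\z^{2\lambda}$. By Step 5, $\mu_T$-almost everywhere,
\[
W_T\le\Big(\sum_i\bar g_i\Big)\prod_{j\notin T}(1-u_j)^{-1}\le\gamma.
\]
By \eqref{eq:red}, \eqref{eq:lim} and Step 6, the upper limit in \eqref{eq:goal} is at most $\gamma+\delta_M$. Letting $M\to\infty$ proves \eqref{eq:goal}. \qed

\subsection{Proof of Lemma \ref{lem:face}}\label{app:face}
Let $\mathcal A=\aff\F_k$. We first show:
\begin{quote}
$(*)$ Every affine function on $\mathcal A$ that is nonnegative on $\F_k$ equals $\langle\bG,\bD_k(\cdot)\rangle$ on $\mathcal A$ for some $\bG\in\mathcal S_k^+$.
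\end{quote}
Let $\y^\circ$ be in the relative interior of $\F_k$. For each $\y\in\F_k$, the point $\y^\circ$ is a proper convex combination of $\y$ and a point of $\F_k$. Hence $\ker\bD_k(\y^\circ)\subseteq\ker\bD_k(\y)$, and this inclusion extends to all $\y\in\mathcal A$.

Let the columns of $\mathbf U$ be a basis of the range of $\bD_k(\y^\circ)$. Then $\F_k=\{\y\in\mathcal A:\mathbf U^\top\bD_k(\y)\mathbf U\succeq0\}$, and this description is strictly feasible. By SDP duality, the given function equals $\langle\mathbf U\mathbf Z\mathbf U^\top,\bD_k(\cdot)\rangle+s$ on $\mathcal A$, with $\mathbf Z\succeq0$ and $s\ge0$. Take the block diagonal part of $\mathbf U\mathbf Z\mathbf U^\top$ and add $s$ to its top left entry. Since $y_{\mathbf 0}=1$, this proves $(*)$.

Let $\mathcal G$ be the nonempty convex set of all $\bG\in\mathcal S_k^+$ with $\langle\bG,\bD_k(\cdot)\rangle=1$ on $\mathcal A$. Choose $\bG^\star\in\mathcal G$ of maximal rank. By convexity, its range contains the range of every element of $\mathcal G$. By $(*)$, write $b-L_\y(\Phi_{k-c})=\langle\bG',\bD_k(\y)\rangle$ on $\mathcal A$ with $\bG'\in\mathcal S_k^+$. Then
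\[
\bP:=\big(\mathbf E_{k,c}+\bG'+(a-b)\bG^\star\big)^{1/2}
\]
satisfies (i) and (ii) of Definition \ref{def:ref}.

Let $f\in\R[\x]_{2(k-c)}$. Since $\trace\mathbf M_{k-c}(\y)\le b$ on $\F_k$, the function $L_\y(f)$ is bounded there. Put $\tau:=\tau_k(f)$ and take $\tau'>\sup_{\F_k}L_\y(f)$. By $(*)$ there are $\mathbf H,\mathbf H'\in\mathcal S_k^+$ with
\[
L_\y(f)-\tau=\langle\mathbf H,\bD_k(\y)\rangle,\qquad\tau'-L_\y(f)=\langle\mathbf H',\bD_k(\y)\rangle\qquad(\y\in\mathcal A).
\]
Then $(\mathbf H+\mathbf H')/(\tau'-\tau)\in\mathcal G$. So the range of $\mathbf H$ lies in that of $\bG^\star$, hence in that of $\bP$. Therefore $\mathbf H=\bP\mathbf C_1\bP$ for some $\mathbf C_1\in\mathcal S_k^+$.

The matrix $\mathbf C:=\mathbf C_1+(\tau/a)\mathbf I$ satisfies $L_\y(f)=\langle\mathbf C,\bP\bD_k(\y)\bP\rangle$ on $\mathcal A$. Every feasible $\mathbf X$ in \eqref{eq:sdp} has $\langle\mathbf C,\mathbf X\rangle=\langle\mathbf C_1,\mathbf X\rangle+\tau\ge\tau$. The feasible set of \eqref{eq:sdp} is compact and contains $\bP\bD_k(\F_k)\bP$, so the minimum exists and equals $\tau$. \qed

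\subsection{Proof of Proposition \ref{prop:gap}}\label{app:gap}
Modulo $x_2^2$ we have $(1-x_2/2)^2g_1\equiv x_1^3$. Also
\[
3-x_1^2=(1-x_1)^2+2x_1^3+2(1+x_1)^2(1-x_1).
\]
So the POP is Archimedean, as is the univariate system $x_1^3\ge0$, $1-x_1\ge0$.

Let $Q'_k$ be the truncated quadratic modules of the univariate system, and let $\lambda_k:=\sup\{\xi:x_1-\xi\in Q'_k\}$. Then $\lambda_k\to0$ by Theorem \ref{th:put}. The cone $Q'_k$ is closed because $[0,1]$ has nonempty interior \cite{Mar}. It does not contain $x_1$, since each of its elements that vanishes at $0$ has zero derivative there. Thus $\lambda_k<0$ for all $k$, and $\lambda_{k-1}<\lambda_k$ infinitely often. We show that $\rho_k(f)\le\lambda_{k-1}$ and $\tau_k(f)\ge\lambda_k$ for $k\ge3$.

Let $L\in\F_k$. Then $L(x_2^2x_1^{2s})=0$ for $s\le k-1$. The corresponding rows of the moment matrix vanish, so $L(x_2x_1^s)=0$ for $s\le2k-1$. Hence $L(x_1^3q^2)=L(g_1q^2)\ge0$ for all $q\in\R[x_1]_{k-2}$. So $L$ is nonnegative on $Q_k'$, and $\tau_k(f)\ge\lambda_k$.

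Next, let $x_1-\xi=\sigma_0+\sigma_1g_1+\sigma_2g_2+\psi x_2^2$ be a certificate of order $k$. Modulo $x_2^2$, write
\[
\sigma_i\equiv\sum_s(a_{is}+x_2b_{is})^2\equiv A_i+x_2B_i,
\]
where $a_{is}\in\R[x_1]_{k-d_i}$, $b_{is}\in\R[x_1]_{k-d_i-1}$, $A_i=\sum_sa_{is}^2$ and $B_i=2\sum_sa_{is}b_{is}$. Then
\[
x_1-\xi=A_0+x_1^3A_1+(1-x_1)A_2,\qquad -x_1^3A_1=B_0+x_1^3B_1+(1-x_1)B_2.
\]
The coefficient of $x_1^{2k}$ in the first identity shows that $\deg a_{0s}\le k-1$. The right side of the second identity then has degree at most $2k-2$. Since $A_1$ is SOS, $\deg A_1\le2k-6$. The first identity now gives $\deg A_2\le2k-4$. So $x_1-\xi\in Q'_{k-1}$, and $\rho_k(f)\le\lambda_{k-1}$.

Finally, suppose that a CTP reformulation of order $k$ has $\mathcal A=\mathcal L_k$. The trace is constant on the affine space in \eqref{eq:sdp}, so the dual of \eqref{eq:sdp} is strictly feasible and has value $\tau_k(f)$. Hence, for each $\xi<\tau_k(f)$, there is $\mathbf Z\in\mathcal S_k^+$ with $L_\y(f)-\xi=\langle\bP\mathbf Z\bP,\bD_k(\y)\rangle$ on $\mathcal L_k$. The set $\mathcal L_k$ spans the annihilator of $I_k$, so $f-\xi\in Q_k+I_k$. Thus $\rho_k(f)=\tau_k(f)$ at any such order. \qed

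\end{document}
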